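\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\UU}{\mathcal U}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tau^{\ast}}

\title{Set multi-covers and the hereditary integrality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Nasz\'odi and Polyanskii showed that the $f$-fold transversal number of a
hypergraph of maximum degree $\Delta$ satisfies $\tau_f=O(f+\ln\Delta)\ts$.
We ask whether $\ln\Delta$ may be replaced by any number $\gamma$ for which
$\tau\le\gamma\ts$ holds in all subhypergraphs. The answer is yes, and in fact
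\[
\tau_f\le\bigl(f+C\gamma+C\sqrt\gamma\,f^{1/2-c/\gamma}\bigr)\ts .
\]
Only subhypergraphs of fractional transversal number at most $2\ts$ need to be
considered. In this form, the bound is optimal for all $f$ and all large
$\gamma$, apart from the values of the absolute constants $c$ and $C$.

As a consequence, every bound on $\eps$-nets yields a bound on multi-covers with
arbitrary demands, together with a randomized polynomial time algorithm.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Throughout, $(X,\FF)$ is a \emph{hypergraph} with a finite vertex set $X$ and a
non-empty family $\FF$ of non-empty edges. For $x:X\to\R$ and $A\subseteq X$, we
write $x(A)=\sum_{v\in A}x(v)$. The letters $c$ and $C$ stand for positive
absolute constants, which may change from line to line.

Suppose that each edge $F$ has an integer \emph{demand} $b(F)\ge0$. Let $\ts_b$
be the minimum of $x(X)$ over all $x:X\to[0,\infty)$ with $x(F)\ge b(F)$ for
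every edge, and let $\tau_b$ be the same minimum over integer valued $x$.
Constant demand $f$ gives the \emph{$f$-fold transversal number} $\tau_f$.
Demand $1$ gives the \emph{transversal number} $\tau$ and the \emph{fractional
transversal number} $\ts$. Note that $\ts\ge1$ and $f\ts\le\tau_f\le f\tau$.

If no vertex lies in more than $\Delta$ edges, then
\begin{equation}\label{eq:jls}
\tau\le(1+\ln\Delta)\ts
\end{equation}
by the theorem of Johnson \cite{Jo}, Lov\'asz \cite{Lo} and Stein \cite{St}. Thus
$\tau_f/\ts$ is at most the product of $f$ and $1+\ln\Delta$. Nasz\'odi and
Polyanskii \cite{NP} replaced the product by a maximum,
\begin{equation}\label{eq:np}
\tau_f\le3.153\,\ts\max\{\ln\Delta,f\},
\end{equation}
and showed that $\tau_f/f\le(1+\eps)\ts$ for $f$ of order
$\eps^{-2}(1+\ln\Delta)$. They did so by reworking the proof of \eqref{eq:jls}.

We ask whether its statement would have been enough. \emph{Does a bound
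$\tau\le\gamma\ts$, whatever its origin, imply $\tau_f=O(f+\gamma)\ts$?}

It does not, even if the bound holds for all subfamilies of $\FF$. Take vertices
$a_1,\dots,a_g$ and a large set $Y$ of further vertices. Let the edges be the
sets $\{a_i\}\cup(Y\setminus Z)$, where $Z\subseteq Y$ and $|Z|=gf$. Every
subfamily has $\tau\le g$, yet $\tau_f=gf$, while $\ts\to1$ as $|Y|\to\infty$.

However, \eqref{eq:jls} also survives the deletion of vertices. A
\emph{subhypergraph} of $(X,\FF)$ is a hypergraph on a set $Y\subseteq X$ whose
edges are some of the non-empty sets $F\cap Y$, $F\in\FF$. For
$1\le t\le\infty$, put
\[
\gamma_t:=\max\left\{\frac{\tau(H)}{\ts(H)}\;:\;H\text{ is a subhypergraph with }
\ts(H)\le t\right\}.
\]
We call $\gamma_\infty$ the \emph{hereditary integrality gap}. We have
$1\le\gamma_t\le\gamma_\infty\le1+\ln\Delta$. Our main result is the following.

\begin{thm}\label{thm:main}
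If $\gamma\ge\gamma_{2\ts}$, in particular if $\gamma=\gamma_\infty$, then for
every positive integer $f$,
\[
\tau_f\le\bigl(f+C\gamma+C\sqrt\gamma\,f^{1/2-c/\gamma}\bigr)\ts .
\]
\end{thm}

Both error terms are needed, and the exponent has the right form.

\begin{thm}\label{thm:lower}
For every $\gamma\ge C$ and every positive integer $f$, there is a hypergraph
with $\gamma_{2\ts}\le\gamma$ and
\[
\tau_f\ge\bigl(f+c\gamma+c\sqrt\gamma\,f^{1/2-C/\gamma}\bigr)\ts .
\]
If $f\le e^{c\gamma}$, then it can be chosen with $\gamma_\infty\le\gamma$.
\end{thm}

So, apart from the numerical constants, both \eqref{eq:np} and the convergence
estimate of \cite{NP} follow from the statement of \eqref{eq:jls}. Since
$\tau\le\tau_f$, we also obtain a criterion for uniform convergence.

\begin{cor}
On a class of hypergraphs closed under taking subhypergraphs, $\tau_f/(f\ts)$
tends to $1$ uniformly as $f\to\infty$ if, and only if, $\tau/\ts$ is bounded.
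In that case, the error is $O(f^{-\alpha})$ for some $\alpha>1/2$.
\end{cor}

The first step towards Theorem~\ref{thm:main} works for arbitrary demands, and
it is algorithmic.

\begin{thm}\label{thm:demands}
There is an absolute constant $C_0$ such that, if $\gamma\ge\gamma_{2\ts}$, then
for all demands $b$,
\[
\sqrt{\tau_b}\le\sqrt{\ts_b}+\sqrt{C_0\gamma\ts}.
\]
Given $\gamma$, a multi-cover within this bound can be found in expected
polynomial time.
\end{thm}

Its proof also applies when no vertex may be picked twice.

\begin{cor}\label{cor:sets}
Let all demands be positive, and let $x:X\to[0,1]$ satisfy $x(F)\ge b(F)$ for
every edge. If $\gamma\ge\gamma_{2x(X)}$, then some set of at most
$4C_0\gamma\,x(X)$ vertices meets every edge $F$ in at least $b(F)$ elements.
\end{cor}

The earlier bounds of this kind that we know of use structural information on
the hypergraph. This is the degree in \cite{NP} and \cite{CHS}, and the
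VC-dimension or the union complexity in the work of Chekuri, Clarkson and
Har-Peled \cite{CCH}. It is the number of small edges in the work of Bansal and
Pruhs \cite{BP} and of Ezra \cite{Ez}. It is pointed out in \cite{CCH} that the
$\eps$-net approach to set cover has no straightforward extension to
multi-covers. Theorem~\ref{thm:demands} and Corollary~\ref{cor:sets} provide a
general one.

Our hypothesis implies that the VC-dimension is at most $4\gamma$. Hence, random
sampling \cite{LLS} gives
$\tau_f\le(\sqrt f+C\sqrt{\gamma\ln(2\ts)})^2\ts$, and for bounded $\ts$, an
exponent below $1/2$ follows from the discrepancy bounds of Matou\v sek, Welzl
and Wernisch \cite{MWW}. When $\ts$ is large, neither improves on the trivial
bound $f\gamma\ts$. The point of Theorem~\ref{thm:main} is that nothing is lost
as $\ts$ grows.

We achieve this by working with unions of edges. A link between such unions and
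$\eps$-nets appears in the work of Csik\'os, Kupavskii and Mustafa \cite{CKM},
who used a construction made for $\eps$-nets to bound the VC-dimension of unions
of half-spaces from below. Lemma~\ref{lem:unions} is an abstract version of that
step.

We leave two problems open: the version with costs on the vertices, and the best
exponent for $f>e^{c\gamma}$ under the stronger hypothesis
$\gamma_\infty\le\gamma$.

Theorem~\ref{thm:demands} and Corollary~\ref{cor:sets} are proved in
Section~\ref{sec:demands}, Theorem~\ref{thm:main} in Section~\ref{sec:main}, and
Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\subsection{A geometric application}
An \emph{$\eps$-net} for a probability measure on $X$ is a subset of its support
that meets all edges of measure at least $\eps$. If every such measure has
$\eps$-nets of size at most $\gamma/\eps$ for all $\eps\ge1/t$, then
$\gamma_t\le\gamma$; to see this, normalize an optimal fractional transversal of
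a subhypergraph, as in \cite{ERS}. Thus, any $\eps$-net theorem can be
substituted into our results.

For points and axis-parallel boxes in $\R^2$ or $\R^3$, we get
$\gamma_t\le C\ln\ln(3t)$ from \cite{AES}. Another source is cover decomposition.
A recent preprint of P\'alv\"olgyi \cite{Pa} shows that $\gamma_\infty\le5000h$
whenever all subhypergraphs whose edges have at least $h\ge2$ elements are
$2$-colorable.

We state one consequence in the setting of \cite{NP}. For a convex body $K$ and
a finite non-empty set $L$, let $N_f(L,K)$ be the least number of translates of
$K$ that cover each point of $L$ at least $f$ times. Let $N^\ast(L,K)$ be the
fractional version of $N_1(L,K)$.

\begin{cor}\label{cor:plane}
For every convex body $K$ and every finite non-empty set $L$ in the plane,
\[
N_f(L,K)\le\bigl(f+Cf^{1/2-c}\bigr)N^\ast(L,K).
\]
\end{cor}

In contrast with \cite[Theorem~3.1]{NP}, which holds in all dimensions, the body
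on the right hand side is not shrunk. The proof is in Section~\ref{sec:plane}.

\section{Proof of Theorem~\ref{thm:demands}}\label{sec:demands}

\subsection{The algorithm}
As in \cite{CV} and \cite{CCH}, we take a random sample and then repair it. We
sample the vertices at a rate slightly above the fractional solution. Then we
grow a set $U$ greedily: whenever the part of an edge outside $U$ has received
too few sample points, we add that edge to $U$. We keep the sample outside $U$,
and start again inside $U$ with the surplus rate doubled. The weight to be
rounded drops by a factor of four in each round, so both the extra cost and the
loss on an edge form geometric series.

\subsection{Notation}
We identify sets with their characteristic vectors, and $\|\cdot\|$ is the
Euclidean norm. A family \emph{shatters} a set $Y$ if every subset of $Y$ is the
intersection of $Y$ with a member. Its \emph{VC-dimension} is the largest size
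of a shattered set. The \emph{Gaussian width} of a bounded set $V\subset\R^W$ is
$\omega(V)=\E\sup_{a\in V}\langle G,a\rangle$, where $G$ is a standard Gaussian
vector.

Let $\UU\ni\emptyset$ be a family of VC-dimension at most $d$, $d\ge1$, on a set
$W$ with $|W|\le n$, and let $0<r\le\sqrt n$. We use three standard facts.
\begin{itemize}
\item[(F1)] (Haussler \cite{Ha}.) There is an $\NN\subseteq\UU$ with
$|\NN|\le(30n/r^2)^d$ such that every member of $\UU$ is within distance $r$ of
a member of $\NN$.
\item[(F2)] (Dudley's inequality \cite[Chapter~8]{Ve}, combined with (F1).)
\[
\omega\bigl(\{u-u':u,u'\in\UU,\ \|u-u'\|\le r\}\bigr)\le Cr\sqrt{d\ln(en/r^2)}.
\]
In particular, $\omega(\UU)\le C\sqrt{dn}$.
\item[(F3)] There is an absolute constant $\kappa\ge1$ such that, if $R$ contains
each $v\in W$ independently with probability $p(v)$, then
\[
\E\max_{U\in\UU}\bigl||R\cap U|-p(U)\bigr|\le\kappa\sqrt{d\,p(W)}.
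\]
\end{itemize}
For (F3), symmetrization and (F2), applied on the set $R$, bound the left hand
side by $C\,\E\sqrt{d|R|}$, and Jensen's inequality does the rest.

\subsection{Unions of edges}
For a positive integer $j$, let $\UU_j$ consist of $\emptyset$, $X$ and all
unions of at most $j$ edges. The hypothesis of our upper bounds is used only
through the next lemma.

\begin{lem}\label{lem:unions}
If $\gamma\ge\gamma_{2j}$, then the VC-dimension of $\UU_j$ is at most
$4\gamma j$.
\end{lem}

\begin{proof}
Let $Y\neq\emptyset$ be shattered. The sets $F\cap Y$ with at least $|Y|/(2j)$
elements, if there are any, form a subhypergraph with $\ts\le2j$, as the uniform
weights show. In any case, there is a non-empty $T\subseteq Y$ with
$|T|\le2\gamma j$ that meets all of them. The proper subset $Y\setminus T$ of $Y$
is cut out by a union of at most $j$ edges. These edges avoid $T$, so each has
fewer than $|Y|/(2j)$ elements in $Y$. Hence $|Y\setminus T|\le|Y|/2$, and
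$|Y|\le2|T|\le4\gamma j$.
\end{proof}

\subsection{One round}

\begin{lem}\label{lem:round}
Let $x:X\to[0,1]$, $N=x(X)$ and $\eps>0$. Suppose that $\gamma\ge\gamma_t$, where
\[
t=\max\{2,4\mu\},\qquad \mu=\frac{\eps^2N}{512\kappa^2\gamma(1+2\eps)}.
\]
Then there are disjoint subsets $S$ and $U$ of the support of $x$ such that
\begin{enumerate}
\item[(a)] $x(U)\le N/4$,
\item[(b)] $|S|\le x(X\setminus U)+3\eps N$,
\item[(c)] $|S\cap F|\ge x(F\setminus U)-200\kappa^2\gamma/\eps$ for every edge
$F$.
\end{enumerate}
\end{lem}

\begin{proof}
A vertex with $(1+2\eps)x(v)>1$ may be put in $S$ at once, and its weight set to
zero, because $x(v)\le1\le x(v)+2\eps x(v)$. So we may assume that
$p:=(1+2\eps)x$ takes values in $[0,1]$, and that $N>0$. Put
\[
j=\lceil\mu\rceil,\qquad A=4\kappa\sqrt{\gamma j\,p(X)}.
\]
Then $2j\le t$, and $j\ge\mu$ gives
\begin{equation}\label{eq:threshold}
A/j\le91\kappa^2(1+2\eps)\gamma/\eps.
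\end{equation}
Let $R$ contain each vertex $v$ independently with probability $p(v)$. By
Lemma~\ref{lem:unions}, (F3) and Markov's inequality, with probability at least
$1/2$ we have
\begin{equation}\label{eq:good}
\bigl||R\cap V|-p(V)\bigr|\le A\quad\text{for all }V\in\UU_j.
\end{equation}
Fix such an $R$.

First, let $j=1$. We take $U=\emptyset$, and obtain $S$ with $|S|\le p(X)$ by
deleting at most $A+1$ elements of $R$. Then (a) and (b) hold, and
$|S\cap F|\ge(1+2\eps)x(F)-2A-1$. Dividing by $1+2\eps$ does not increase the left
hand side, so (c) follows from \eqref{eq:threshold}.

Now let $j\ge2$. Then $j\le2\mu$, and hence $A\le\eps N/4$. Consider the additive
set function
\[
\varphi(V)=(1+\eps)x(V)-|R\cap V|.
\]
Start with $U=\emptyset$. As long as some edge $F$ has
$\varphi(F\setminus U)>A/j$, replace $U$ by $U\cup F$. Each step increases
$\varphi(U)$ by more than $A/j$. On the other hand, $U\in\UU_j$ during the first
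$j$ steps, and so \eqref{eq:good} yields
\[
0\le\varphi(U)\le A-\eps x(U).
\]
Therefore, the process stops after fewer than $j$ steps, and then
$x(U)\le A/\eps\le N/4$. This is (a).

Let $S=R\setminus U$. Applying \eqref{eq:good} to $X$ and to $U$, we get
$|S|\le p(X\setminus U)+2A$, which implies (b). Since the process has stopped,
$|S\cap F|\ge(1+\eps)x(F\setminus U)-A/j$ for every edge. Dividing by $1+\eps$ and
using \eqref{eq:threshold}, we obtain (c). At the end, we remove from $U$ the
vertices of weight zero.
\end{proof}

\subsection{Adding up the rounds}
Set $C_0=2400\kappa^2$.

\begin{lem}\label{lem:rounding}
Let $x:X\to[0,1]$ and $\eps>0$. Suppose that $\gamma\ge\gamma_t$, where
\[
t=\max\left\{2,\frac{2\eps^2x(X)}{C_0\gamma(1+\eps)}\right\}.
\]
Then the support of $x$ has a subset $S$ with $|S|\le(1+\eps)x(X)$ and
\[
|S\cap F|\ge x(F)-C_0\gamma/\eps\quad\text{for every edge }F.
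\]
\end{lem}

\begin{proof}
Let $x_0=x$ and $\eps_i=2^i\eps/6$. For $i=0,1,\dots$, apply
Lemma~\ref{lem:round} to $x_i$ and $\eps_i$, obtaining $S_i$ and $U_i$. Let
$x_{i+1}$ be equal to $x_i$ on $U_i$, and to zero elsewhere. By (a), we have
$x_i(X)\le4^{-i}x(X)$. The lemma is applicable in each round, since
\[
\frac{\eps_i^2x_i(X)}{128\kappa^2\gamma(1+2\eps_i)}\le
\frac{\eps^2x(X)}{1536\kappa^2\gamma(1+\eps)}\le t.
\]
The support shrinks in every round, so $x_i=0$ after at most $|X|$ rounds. The
sets $S_i$ are pairwise disjoint; let $S$ be their union. Summing (b) and (c), we
get
\begin{gather*}
|S|\le x(X)+\sum_i3\eps_i4^{-i}x(X)\le(1+\eps)x(X),\\
|S\cap F|\ge x(F)-\sum_i200\kappa^2\gamma/\eps_i\ge x(F)-C_0\gamma/\eps.\qedhere
\end{gather*}
\end{proof}

To prove Theorem~\ref{thm:demands}, we may assume that $\ts_b>0$. Let $z$ and $w$
attain $\ts_b$ and $\ts$, respectively, and put
\[
\eps=\sqrt{C_0\gamma\ts/\ts_b},\qquad z'=z+\frac{C_0\gamma}{\eps}\,w.
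\]
Then $z'(X)=(1+\eps)\ts_b$, and $z'(F)\ge b(F)+C_0\gamma/\eps$ for every edge.
Lemma~\ref{lem:rounding} applies to $x=z'-\lfloor z'\rfloor$, because for this
function $t\le2\ts$. Adding the resulting set to $\lfloor z'\rfloor$, we meet all
demands with at most
\[
(1+\eps)z'(X)=\bigl(\sqrt{\ts_b}+\sqrt{C_0\gamma\ts}\bigr)^2
\]
vertices, as required.

\subsection{Proof of Corollary~\ref{cor:sets}}
Let $a=2C_0\gamma$ and $B=\{v:ax(v)\ge1\}$. Apply Lemma~\ref{lem:rounding} with
$\eps=1$ to the function that is $ax$ outside $B$, and zero on $B$. This is
allowed, since $x(X)\ge1$, and so $t\le2x(X)$. We obtain a set $S$, disjoint from
$B$, with $|B|+|S|\le2a\,x(X)$. If $r:=b(F)-|B\cap F|$ is positive, then
$x(F\setminus B)\ge r\ge1$, and hence $|S\cap F|\ge ar-C_0\gamma\ge r$. Thus
$B\cup S$ meets all demands.

\subsection{Running time}
The functions $z$ and $w$ are found by linear programming. There are at most
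$|X|$ rounds. For each sample, the set $U$ is enlarged at most $|X|$ times. We do
not test \eqref{eq:good}. Instead, we check (a), (b) and (c), and draw a new
sample if one of them fails. The expected number of samples in a round is at
most two. Unlike the method of Br\"onnimann and Goodrich \cite{BG}, the algorithm
needs no subroutine for finding $\eps$-nets; their existence is enough.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Theorem~\ref{thm:demands} already gives the bound with exponent $1/2$. To lower
the exponent, we round $f$ times an optimal fractional transversal in such a way
that the unmet demands have a small fractional cover.

In this section, $m=\ts$ and $\gamma\ge\gamma_{2m}$, so Lemma~\ref{lem:unions}
applies to all $j\le m$. Note that $\lceil\delta m\rceil\le m$ for
$0<\delta\le1/2$. We need two more known results.
\begin{itemize}
\item[(F4)] (Sudakov--Fernique inequality \cite[Chapter~7]{Ve}.) If the map
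$\psi$ is $\ell$-Lipschitz on $V$, then $\omega(\psi(V))\le\ell\,\omega(V)$.
\item[(F5)] (Banaszczyk \cite{Ba}.) Vectors $b_i$ of norm at most $1$ have a
signed sum in $5K$, for any convex body $K$ of Gaussian measure at least $1/2$.
By Markov's inequality, it follows that for bounded $V\ni0$ there are signs
$\sigma_i$ with $|\langle\sum\sigma_ib_i,a\rangle|\le20\,\omega(V)$ for all
$a\in V$.
\end{itemize}
Until Section~\ref{sec:digits}, we fix $k\ge1$ and a set $W\subseteq X$ with
$|W|\le n:=km$. All vectors are in $\R^W$, the families $\UU_j$ are restricted to
$W$, and $a_F$ is the characteristic vector of $F\cap W$.

\subsection{Fractional matchings}
A \emph{fractional matching} of $\GG\subseteq\FF$ is a weighting
$\lambda:\GG\to[0,\infty)$ in which the edges through any vertex of $X$ have total
weight at most $1$. Let $\nu^\ast(\GG)$ be the largest total weight of one. By
duality, $\nu^\ast(\GG)\le\nu^\ast(\FF)=m$. We call
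$\sum\lambda(F)a_F\in[0,1]^W$ the \emph{load} of $\lambda$, and write
$\Lambda(\GG)$ for the set of all such loads.

Loads can be expressed through unions by Maurey's sampling method. Let $g$ be the
load of a fractional matching $\lambda$ of total weight at most $h$, where
$h\ge1$. Draw $j$ sets independently, each being $F$ with probability
$\lambda(F)/h$, and empty with the remaining probability. Let $u\in\UU_j$ be
their union. Then $\E u(v)=1-(1-g(v)/h)^j$, that is,
\begin{equation}\label{eq:maurey}
g=\frac hj\,\E u+\psi(g),\quad\text{where}\quad
\psi(s)=s-\frac hj\bigl(1-(1-s/h)^j\bigr)
\end{equation}
is applied to each coordinate. On $[0,1]$, we have $0\le\psi'\le(j-1)/h$.

\begin{lem}\label{lem:width}
For every $\GG\subseteq\FF$, we have
$\omega(\Lambda(\GG))\le C\sqrt{\gamma\,\nu^\ast(\GG)\,|W|}$.
\end{lem}

\begin{proof}
We may assume that $\GG\ne\emptyset$, so that $h:=\nu^\ast(\GG)\ge1$. With
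$j=\lceil h/2\rceil\le h$, formula \eqref{eq:maurey} and (F4) give
$\omega(\Lambda(\GG))\le2\omega(\UU_j)+\frac12\omega(\Lambda(\GG))$. Now use
Lemma~\ref{lem:unions} and (F2).
\end{proof}

\begin{lem}\label{lem:near}
Let $0<\delta\le1/2$, and let $T$ be an orthogonal projection such that
$\|Ta_F\|^2\le\delta k$ for all $F\in\GG$. Then
$\omega(T\Lambda(\GG))\le Cm\sqrt{\gamma k\,\delta\ln(1/\delta)}$.
\end{lem}

\begin{proof}
We use \eqref{eq:maurey} with $h=m$ and $j=\lceil\delta m\rceil$. Put
$r^2=j\delta k$, and note that
\[
j(j-1)n/m^2\le r^2,\qquad 1\le n/r^2\le\delta^{-2}.
\]
Let $s$ be the sum of the characteristic vectors of the $j$ sets drawn. By
independence,
\begin{gather*}
\E\|Ts\|^2\le j\delta k+j(j-1)\|g/m\|^2\le2r^2,\\
\E\|s-u\|^2\le\sum_{v\in W}\E\,s(v)(s(v)-1)\le j(j-1)n/m^2\le r^2.
\end{gather*}
Hence $\E\|Tu\|\le3r$.

Take $\NN\subseteq\UU_j$ from (F1). Let $Z_1\ge0$ be the least number with
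$|\langle G,Ta\rangle|\le Z_1\|Ta\|$ for all $a\in\NN$. Let $Z_2$ be the maximum
of $\langle G,T(a-a')\rangle$ over $a,a'\in\UU_j$ with $\|a-a'\|\le r$. Then
\[
\langle G,Tu\rangle\le Z_1(\|Tu\|+r)+Z_2\quad\text{for all }u\in\UU_j.
\]
Averaging over $u$ gives $\langle G,T\,\E u\rangle\le4rZ_1+Z_2$, whichever
fractional matching we started from.

The variable $Z_1$ is the largest absolute value of at most $|\NN|$ standard
Gaussians, so $\E Z_1\le C\sqrt{\gamma j\ln(1/\delta)}$. By (F4) and (F2),
$\E Z_2\le Cr\sqrt{\gamma j\ln(1/\delta)}$. As $\psi$ is $\delta$-Lipschitz,
\[
\omega(T\Lambda(\GG))\le\frac mj\,Cr\sqrt{\gamma j\ln(1/\delta)}
+\delta\,\omega(\Lambda(\GG)),
\]
and Lemma~\ref{lem:width} completes the proof.
\end{proof}

\subsection{Most edges are close to a small subspace}
For the convex hull of a small class of sets, one usually approximates the sets
by the members of a net, as Ball and Pajor \cite{BaP} do. Here a net could have
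far more than $m$ members, so we approximate by a subspace.

\begin{lem}\label{lem:subspace}
Let $0<\delta\le1/2$. There is a linear subspace $E$ of $\R^W$ of dimension at
most $\delta^{-167\gamma}m$ such that the family
$\FF_E=\{F\in\FF:\operatorname{dist}(a_F,E)^2>\delta k\}$ satisfies
$\nu^\ast(\FF_E)\le\delta m$.
\end{lem}

\begin{proof}
Suppose not. Put
\[
j=\lceil\delta^3m/64\rceil,\qquad q=\lceil\delta^{-166\gamma}\rceil,\qquad
M=qj\le\delta^{-167\gamma}m,\qquad r^2=j\delta k/32.
\]
We choose random edges $F_1,\dots,F_M$ one after the other, and write
$a_i=a_{F_i}$. If $E$ is the span of $a_1,\dots,a_{i-1}$, then $\FF_E$ has a
fractional matching of total weight greater than $\delta m$. We draw $F_i$ with
probabilities proportional to it. Given the past, any vertex lies in $F_i$ with
probability at most $1/(\delta m)$.

For a $j$-element set $I\subseteq\{1,\dots,M\}$, let $s_I=\sum_{i\in I}a_i$, and
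let $u_I\in\UU_j$ be the corresponding union. As in the previous proof,
\[
\E\|s_I-u_I\|^2\le\frac{j(j-1)n}{(\delta m)^2}\le\frac{r^2}{2}.
\]
Fix an outcome in which $\|s_I-u_I\|\le r$ for at least half of the sets $I$. We
have $1\le n/r^2\le2^{11}\delta^{-4}$, and thus $30n/r^2\le\delta^{-20}$. By
Lemma~\ref{lem:unions} and (F1), these vectors $s_I$ are covered by at most
$\delta^{-80\gamma j}$ balls of radius $2r$.

Next, we count the sets $I$ for which $s_I$ lies in one such ball, with center
$o$. Let $e_1,\dots,e_M$ be the Gram--Schmidt orthonormalization of
$a_1,\dots,a_M$. Then $\langle a_i,e_i\rangle>\sqrt{\delta k}$, and
$\langle a_l,e_i\rangle=0$ for $l<i$. Let
\[
D(I)=\bigl\{i:|\langle s_I-o,e_i\rangle|>\tfrac12\sqrt{\delta k}\bigr\}.
\]
By Bessel's inequality, $|D(I)|\le16r^2/(\delta k)=j/2$.

We claim that the pair $(D(I),I\cap D(I))$ determines $I$. Indeed, suppose that
$I\neq I'$ have the same pair, and let $i$ be the largest element of their
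symmetric difference. Then $i\notin D(I)=D(I')$, which gives
$|\langle s_I-s_{I'},e_i\rangle|\le\sqrt{\delta k}$. But this quantity equals
$\langle a_i,e_i\rangle$, a contradiction.

Thus, a ball accounts for at most
$\sum_{i\le j/2}\binom{2M}{i}\le(4eq)^{j/2}$ sets $I$. It follows that
\[
\frac12q^j\le\frac12\binom Mj\le\delta^{-80\gamma j}(4eq)^{j/2}.
\]
Hence $q\le16e\,\delta^{-160\gamma}<\delta^{-166\gamma}$, contrary to the choice
of $q$.
\end{proof}

\subsection{A balanced coloring}
Put $\beta=\frac12-\frac1{800\gamma}$.

\begin{lem}\label{lem:color}
There is a $\sigma:W\to\{-1,1\}$ such that
$|\langle\sigma,g\rangle|\le Cm\sqrt\gamma\,k^{\beta}$ for all
$g\in\Lambda(\FF)$.
\end{lem}

\begin{proof}
For $W'\subseteq W$, we may apply Lemma~\ref{lem:width} on $W'$, and (F5) to the
standard basis. This gives signs on $W'$ with
\begin{equation}\label{eq:basic}
\Bigl|\sum_{v\in W'}\sigma(v)g(v)\Bigr|\le C\sqrt{\gamma m|W'|}
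\quad\text{for all }g\in\Lambda(\FF).
\end{equation}
Let $\delta=k^{-1/(200\gamma)}$, so that $k^\beta=\sqrt k\,\delta^{1/4}$. If
$\delta>1/2$, then \eqref{eq:basic} with $W'=W$ suffices.

Otherwise, take $E$ from Lemma~\ref{lem:subspace}; its dimension is at most
$\delta^2n$. Let $P$ and $T$ be the orthogonal projections onto $E$ and
$E^\perp$, and let $(\mathbf 1_v)_{v\in W}$ be the standard basis. Since
$\sum_v\|P\mathbf 1_v\|^2=\dim E$, the set
$W'=\{v:\|P\mathbf 1_v\|^2>\delta\}$ has at most $\delta n$ elements. We color it
by \eqref{eq:basic}, which contributes at most $Cm\sqrt{\gamma k\delta}$.

For $v\in W\setminus W'$, the vector
$b_v=T\mathbf 1_v+\delta^{-1/2}P\mathbf 1_v$ has norm at most $\sqrt2$, and
\[
\langle b_v,(T+\sqrt\delta P)g\rangle=g(v).
\]
Let $V=(T+\sqrt\delta P)\Lambda(\FF)$. We have
$\Lambda(\FF)\subseteq\Lambda(\FF\setminus\FF_E)+\Lambda(\FF_E)$. So, by (F4) and
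Lemmas~\ref{lem:width} and \ref{lem:near},
\begin{align*}
\omega(V)&\le\omega\bigl(T\Lambda(\FF\setminus\FF_E)\bigr)
+\omega(\Lambda(\FF_E))+\sqrt\delta\,\omega(\Lambda(\FF))\\
&\le Cm\sqrt{\gamma k\,\delta\ln(1/\delta)}\le Cm\sqrt{\gamma k}\,\delta^{1/4}.
\end{align*}
Now (F5), applied to $V$ and the vectors $b_v/\sqrt2$, colors $W\setminus W'$ as
required.
\end{proof}

\subsection{Rounding one binary digit at a time}\label{sec:digits}
We pass from colorings to roundings in the manner of Lov\'asz, Spencer and
Vesztergombi \cite{LSV}. Let $w$ be an optimal fractional transversal, and choose
$J$ with $2^J\ge|X|$. Round $fw$ down to a function $x_J$ whose values are
multiples of $2^{-J}$. This removes total weight at most $1$.

Suppose that $i\ge1$, that the values of $x_i$ are non-negative multiples of
$2^{-i}$, and that $x_i(X)\le fm$. The set $W$ on which $2^ix_i$ is odd has at
most $2^ifm$ elements. Color it by Lemma~\ref{lem:color} with $k=2^if$. Replacing
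$\sigma$ by $-\sigma$ if necessary, we may assume that $\sigma(W)\le0$. Extend
$\sigma$ by zero, and set $x_{i-1}=x_i+2^{-i}\sigma$. This function satisfies the
same assumptions with $i-1$ in place of $i$.

We end with a non-negative integer valued function $y=x_0$ with $y(X)\le fm$. For
every fractional matching $\lambda$,
\[
\sum_{F\in\FF}\lambda(F)\bigl(fw(F)-y(F)\bigr)\le
1+\sum_{i\ge1}2^{-i}Cm\sqrt\gamma\,(2^if)^\beta\le Cm\sqrt\gamma\,f^\beta.
\]
Let $b(F)=\max\{0,f-y(F)\}$ be the unmet demands. By duality, $\ts_b$ is the
maximum of $\sum\lambda(F)b(F)$ over the fractional matchings supported on the
edges with $b(F)>0$. On these edges $b(F)\le fw(F)-y(F)$, and so
$\ts_b\le Cm\sqrt\gamma f^\beta$. Finally, Theorem~\ref{thm:demands} gives
\[
\tau_f\le y(X)+\tau_b\le fm+2\ts_b+2C_0\gamma m,
\]
and Theorem~\ref{thm:main} follows, with $c=1/800$.

\section{Sharpness -- Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

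Let $d\ge200$ be an integer. We construct a hypergraph with
\begin{equation}\label{eq:goal}
\gamma_{2\ts}\le Cd,\qquad\gamma_\infty\le C(d+\ln f),\qquad
\tau_f/\ts\ge f+cd+c\sqrt d\,f^{1/2-1/d}.
\end{equation}
The theorem follows by taking $d$ to be the integer part of a small constant
times $\gamma$.

If $f\le d$, take all $4d$-element subsets of a set of $8d$ vertices. Then
$\gamma_\infty\le8d$, $\ts=2$ and $\tau_f>4d$. So $\tau_f/\ts\ge f+d$, which gives
\eqref{eq:goal}.

For $f>d$, we use a random hypergraph, as Klein and Young \cite{KY} did for a
related bound. Put
\[
Q=2^df,\qquad\rho=Q^{-1/d}=\tfrac12f^{-1/d},\qquad D=\rho\sqrt{df},
\]
and note that $d/3\le D\le f/2$. Let $|X|=Q^3$. Choose $Q^{11}$ independent random
subsets of $X$, called \emph{holes}, each containing every vertex independently
with probability $\rho$. The edges are the complements of the holes. We show that
each of the following holds with probability greater than $2/3$.
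\begin{enumerate}
\item[(i)] Every hole has at most $(\rho+1/f)|X|$ elements.
\item[(ii)] No $15d$ of the holes have $15d$ common vertices.
\item[(iii)] For every non-negative integer valued $y$ with $f\le y(X)\le6f$, some
hole $B$ has $y(B)\ge\rho\,y(X)+D/4$.
\end{enumerate}
By Hoeffding's inequality, (i) fails with probability at most $Q^{11}e^{-2Q}$.
With $s=15d$, property (ii) fails with probability at most
$(Q^{14}\rho^s)^s=Q^{-s}$.

For (iii), fix $y$, and let $N=y(X)$. We generate a hole in two steps: give the
vertices independent random signs $\sigma(v)$, and then keep each positive vertex
with probability $2\rho$. Following Montgomery-Smith \cite{MS}, split the support
of $y$ into at most $d+1$ groups, each of which is a single vertex or has weight
at most $2N/d$. (Vertices of weight at least $N/d$ stand alone, and the others are
collected greedily until a group reaches weight $N/d$.) Since $y$ is integer
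valued and $d\le N$, each group $Y$ satisfies
\[
\Bigl(\sum_{v\in Y}y(v)^2\Bigr)^{1/2}\ge y(Y)\sqrt{d/(2N)}.
\]
By the Paley--Zygmund inequality, $\sum_{v\in Y}\sigma(v)y(v)$ is at least half of
the left hand side with probability at least $3/32$. Thus, with probability at
least $(3/32)^{d+1}\ge e^{-5d}$,
\[
\sum_{v\in X}\sigma(v)y(v)\ge\sqrt{Nd/8}\ge0.35\sqrt{df}.
\]
Given such signs, $y(B)$ has mean at least $\rho N+0.35D$, and it is at most $N$.
So it reaches $\rho N+D/4$ with conditional probability at least
$D/(10N)\ge1/f$. Each hole therefore works for $y$ with probability at least
$e^{-5d}/f\ge Q^{-8}$. There are at most $(Q^3+1)^{6f}\le e^{Q^2}$ functions $y$,
so (iii) fails with probability at most $e^{Q^2-Q^3}$.

Fix an outcome with all three properties. By (i), we have
$\ts\le(1-\rho-1/f)^{-1}\le3$. If a set of $2s$ vertices were shattered, then any
$s$ of them would lie in $2^s\ge s$ holes, contradicting (ii). So the
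VC-dimension of every subhypergraph is less than $30d$. By the $\eps$-net theorem
\cite{HW,BEHW}, such a hypergraph satisfies $\tau\le Cd\,\ts\ln(2\ts)$, and hence
$\gamma_6\le Cd$. Moreover, \eqref{eq:jls} gives $\gamma_\infty\le1+11\ln Q$.

If $\tau_f>6f$, then $\tau_f/\ts>2f\ge f+D$. Otherwise, (iii) applied to a minimum
$f$-fold transversal shows that $(1-\rho)\tau_f\ge f+D/4$, and then
\[
\tau_f/\ts\ge(1-\rho-1/f)\tau_f\ge f+D/4-6\ge f+D/8.
\]
As $D\ge d/3$, this proves \eqref{eq:goal}.

\section{Multiple covering in the plane -- Proof of
Corollary~\ref{cor:plane}}\label{sec:plane}

The translate $v+K$ contains $p$ exactly when $v\in p-K$. Let $X$ contain one
vector $v$ for each set of the form $L\cap(v+K)$, and let the edges be the sets
$X\cap(p-K)$, $p\in L$. Then $N_f(L,K)=\tau_f$ and $N^\ast(L,K)=\ts$.

We may enlarge $K$ slightly, without changing the hypergraph, so that it becomes
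smooth and strictly convex, and no point of $X$ is on the boundary of a set
$p-K$. These sets are then pseudo-discs: the boundaries of any two meet in at most
two points. Pyrga and Ray \cite{PR} proved that a finite point set has
$\eps$-nets of size at most $C/\eps$ with respect to any family of pseudo-discs.
This extends to rational weights, by replacing each point with a cluster of
nearby points. Optimal fractional transversals can be chosen rational, so
$\gamma_\infty\le C$, and Theorem~\ref{thm:main} applies.

\begin{thebibliography}{BEHW89}

\bibitem[AES10]{AES} B. Aronov, E. Ezra and M. Sharir, \emph{Small-size
$\eps$-nets for axis-parallel rectangles and boxes}, SIAM J. Comput. 39 (2010).

\bibitem[BaP90]{BaP} K. Ball and A. Pajor, \emph{The entropy of convex bodies
with ``few'' extreme points}, in: Geometry of Banach Spaces, Cambridge Univ.
Press, 1990.

\bibitem[Ban98]{Ba} W. Banaszczyk, \emph{Balancing vectors and Gaussian measures
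of $n$-dimensional convex bodies}, Random Structures Algorithms 12 (1998).

\bibitem[BP16]{BP} N. Bansal and K. Pruhs, \emph{Weighted geometric set
multi-cover via quasi-uniform sampling}, J. Comput. Geom. 7 (2016).

\bibitem[BEHW89]{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth,
\emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM 36 (1989).

\bibitem[BG95]{BG} H. Br\"onnimann and M. Goodrich, \emph{Almost optimal set
covers in finite VC-dimension}, Discrete Comput. Geom. 14 (1995).

\bibitem[CCH12]{CCH} C. Chekuri, K. Clarkson and S. Har-Peled, \emph{On the set
multi-cover problem in geometric settings}, ACM Trans. Algorithms 9 (2012);
arXiv:0909.0537.

\bibitem[CHS21]{CHS} A. Chen, D. Harris and A. Srinivasan, \emph{Partial
resampling to approximate covering integer programs}, Random Structures
Algorithms 58 (2021).

\bibitem[CV07]{CV} K. Clarkson and K. Varadarajan, \emph{Improved approximation
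algorithms for geometric set cover}, Discrete Comput. Geom. 37 (2007).

\bibitem[CKM18]{CKM} M. Csik\'os, A. Kupavskii and N. Mustafa, \emph{Optimal
bounds on the VC-dimension}, arXiv:1807.07924.

\bibitem[ERS05]{ERS} G. Even, D. Rawitz and S. Shahar, \emph{Hitting sets when
the VC-dimension is small}, Inform. Process. Lett. 95 (2005).

\bibitem[Ezr13]{Ez} E. Ezra, \emph{Small-size relative $(p,\eps)$-approximations
for well-behaved range spaces}, Proc. 29th Symp. Comput. Geom., 2013.

\bibitem[Hau95]{Ha} D. Haussler, \emph{Sphere packing numbers for subsets of the
Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory
Ser. A 69 (1995).

\bibitem[HW87]{HW} D. Haussler and E. Welzl, \emph{$\eps$-nets and simplex range
queries}, Discrete Comput. Geom. 2 (1987).

\bibitem[Joh74]{Jo} D. S. Johnson, \emph{Approximation algorithms for
combinatorial problems}, J. Comput. System Sci. 9 (1974).

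\bibitem[KY15]{KY} P. Klein and N. Young, \emph{On the number of iterations for
Dantzig--Wolfe optimization and packing-covering approximation algorithms}, SIAM
J. Comput. 44 (2015).

\bibitem[LLS01]{LLS} Y. Li, P. Long and A. Srinivasan, \emph{Improved bounds on
the sample complexity of learning}, J. Comput. System Sci. 62 (2001).

\bibitem[Lov75]{Lo} L. Lov\'asz, \emph{On the ratio of optimal integral and
fractional covers}, Discrete Math. 13 (1975).

\bibitem[LSV86]{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi,
\emph{Discrepancy of set-systems and matrices}, European J. Combin. 7 (1986).

\bibitem[MWW93]{MWW} J. Matou\v sek, E. Welzl and L. Wernisch, \emph{Discrepancy
and approximations for bounded VC-dimension}, Combinatorica 13 (1993).

\bibitem[Mon90]{MS} S. Montgomery-Smith, \emph{The distribution of Rademacher
sums}, Proc. Amer. Math. Soc. 109 (1990).

\bibitem[NP16]{NP} M. Nasz\'odi and A. Polyanskii, \emph{Approximating set
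multi-covers}, arXiv:1608.01292.

\bibitem[P\'al26]{Pa} D. P\'alv\"olgyi, \emph{Note on polychromatic coloring of
hereditary hypergraph families III}, arXiv:2611.28664.

\bibitem[PR08]{PR} E. Pyrga and S. Ray, \emph{New existence proofs for
$\eps$-nets}, Proc. 24th Symp. Comput. Geom., 2008.

\bibitem[Ste74]{St} S. K. Stein, \emph{Two combinatorial covering theorems}, J.
Combin. Theory Ser. A 16 (1974).

\bibitem[Ver18]{Ve} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge
Univ. Press, 2018.

\end{thebibliography}
\end{document}
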